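# On exact minimax estimation of an analytic density with bounded support in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent observations are drawn from a density on a compact set $K\subset\mathbf R^d$ whose boundary is smooth or has corners. The density extends to a bounded holomorphic function in a given complex neighbourhood of $K$. We find the exact asymptotics of the local and global minimax $L_p$-risks for every $1\le p\le\infty$, and one kernel-type estimator that attains all of them. For $p<4$ the constant is an integral over $K$, and for $p\ge4$ it is determined by the boundary. If $p>4$ and $K$ has vertices, the optimal error does not concentrate, and the limiting risk is that of a Gaussian field with Bessel covariance.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations with an unknown density $f$ on a known set $K\subset\mathbf R^d$, and that $f$ continues analytically to a complex neighbourhood $D$ of $K$. Write $\|\cdot\|_p$ for the norm of $L_p(K)$. For a set $\mathcal V$ of densities, a loss function $l$ and a normalizing sequence $\psi_p(n)$, the minimax $L_p$-risk is
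$$\mathcal R_n(\mathcal V)=\inf_{\tilde f_n}\sup_{f\in\mathcal V}\mathbf E_f\,l\big(\psi_p^{-1}(n)\|\tilde f_n-f\|_p\big).$$
We seek its limit and an estimator that attains it. The problem is global when $\mathcal V$ is a whole analytic class, and local when $\mathcal V$ is a small vicinity of one density.

For functions analytic in a strip and observed in white noise, the limit was found by Golubev, Levit and Tsybakov (1996) for $p=\infty$ and by Guerre and Tsybakov (1998) for $p<\infty$. Levit and Stepanova (2004) treated several variables. For densities on the line, Guerre and Tsybakov conjectured a similar formula, which agrees with the result of Schipper (1996) for $p=2$. Mason (2009) computed the risk of the sinc estimator at a fixed density, and Stepanova (2011) proved the local upper bound for $1\le p<\infty$.

All these problems are translation invariant. One bandwidth serves every point, and the normalized error concentrates at a constant. A bounded support changes even the rates. For an interval, Ibragimov (2001) showed that they are
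$$\sqrt{\frac{\log n}{n}}\ \ (p<4),\qquad \sqrt{\frac{\log n}{n}}\,(\log\log n)^{1/4}\ \ (p=4),\qquad \frac{(\log n)^{1-2/p}}{\sqrt n}\ \ (p>4).$$
As far as we know, the exact constants for $p\ne2$ have not been determined, even when $D$ is an ellipse.

Theorem 1 solves this problem for all $1\le p\le\infty$, in every dimension, for all smooth supports with corners and a wide class of sets $D$. The support need not be convex or connected, and its boundary need not be analytic. The bandwidth is replaced by a convex set of frequencies $P_x$ that depends on the point $x\in K$. It is read off from the relative extremal function of the pair $(K,D)$.

The proof rests on two analytic results. The extremal function has a first-order expansion at every point of $K$, including boundary points and corners (Proposition 1). The kernel of our estimator has a Fourier–Bessel scaling limit, uniformly up to the boundary (Proposition 2).

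The closest earlier work on these questions is as follows.

- For Siciak's extremal function of a convex body, the derivative at interior points was studied by Bedford and Taylor (1986) and by Burns, Levenberg, Ma'u and Révész (2010).
- For polynomial kernels, Berman and Ortega-Cerdà (2018) gave bounds, and Huang (2026) found the interior scaling limit on symmetric convex bodies.
- Boundary limits of polynomial kernels were obtained by Lubinsky (2008) in one variable and by Kroó and Lubinsky (2013) on the ball.
- The total number of degrees of freedom of an analytic class is given by the solution of Kolmogorov's problem on widths, due to Zakharyuta and Nivoche; see Bandtlow and Nivoche (2022).

We follow Lubinsky in passing to a space of entire functions. Test functions are built by Hörmander's method, as is usual for Bergman kernels (see Lindholm (2001)).

Sections 2 and 3 describe the class and the estimator. Section 4 states Theorem 1, and Section 5 derives it from four lemmas. The lemmas are proved in Section 6 and the two propositions in Section 7.

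## 2. An analytic functional class

### 2.1. Preliminaries

We abbreviate "plurisubharmonic" to psh, and refer to Klimek (1991) for the basic properties of such functions. We write $z\cdot w=\sum z_iw_i$. The letters $c,C$ denote positive constants that may change from line to line. Two conditions are assumed throughout.

**(A1)** The set $K=\{x:\rho_i(x)\ge0\text{ for all }i\}$ is non-empty and compact, where $\rho_i$ are finitely many functions in $C^\infty(\mathbf R^d)$. At each point of $K$, the gradients of those $\rho_i$ that vanish there are linearly independent.

**(A2)** $K\subset D=\{\varphi<0\}$, where $\varphi$ is a continuous psh function on an open subset of $\mathbf C^d$, invariant under conjugation, and $\{\varphi\le\varepsilon_0\}$ is compact for some $\varepsilon_0>0$.

Condition (A1) covers smooth bounded domains, cubes, simplices and finite unions of intervals. Condition (A2) covers all bounded conjugation-invariant domains that are convex or strictly pseudoconvex, and in particular smooth planar ones. It implies that $D$ is pseudoconvex.

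We use the following form of the two-constants theorem.

**Fact 1.** *Let $v$ be subharmonic near the half-disc $\{|w|\le R,\ \operatorname{Im}w\ge0\}$, and let $v\le A$ on its arc, where $A\ge0$. Then for $0<t<R$,*
$$v(\mathrm it)\le\frac{2At}{R}+\int_{-R}^R v^+(s)\,\frac{t\,ds}{\pi(s^2+t^2)}.$$

Apply this on complex lines with real base point and real direction. It shows that a psh function which is bounded above near $0$ and non-positive at real points is at most $C|\operatorname{Im}\zeta|$ near $0$.

Every $x\in K$ is a vertex of a parallelepiped $x+T[0,1]^d\subset K$, with $T$ from a fixed finite set of invertible matrices. Let $v$ be psh, with $v\le2$ in a fixed neighbourhood of $K$ and $v\le0$ on $K$. Considering $v(x+T(\zeta_1^2,\dots,\zeta_d^2))$, we obtain in that neighbourhood
$$v(z)\le C\operatorname{dist}(z,K)^{1/2}.\tag{1}$$

The *relative extremal function* is
$$u(z)=\sup\{v(z):\ v\text{ is psh in }D,\ v\le1,\ v|_K\le0\}.$$
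By (1), its upper regularization vanishes on $K$. Hence $u$ is psh and satisfies (1).

Put $A_0=1/\min_K|\varphi|$. Then $1+A_0\varphi\le u\le1$ in $D$, so setting $u=1+A_0\varphi$ outside $D$ extends $u$ to a psh function near $\overline D$. Comparing $u$ with its translates, as in Walsh (1968), gives
$$u(z+e)\le(1+o(1))\,u(z)+C|e|^{1/2},\qquad e\to0,\tag{2}$$
uniformly in $z\in D$. Indeed, $u(\cdot+e)-C|e|^{1/2}$ is non-positive on $K$ and at most $1+o(1)$ in $D$. In particular, $u$ is continuous.

### 2.2. The local spectrum

Fix $x\in K$ and number the functions so that exactly $\rho_1,\dots,\rho_r$ vanish at $x$. Let $\tau(z)$ be the coordinates of $z-x$ along an orthonormal basis of the orthogonal complement of $\nabla\rho_1(x),\dots,\nabla\rho_r(x)$. Put
$$\kappa=(\rho_1,\dots,\rho_r,\tau),\qquad\Theta(x)=|\det\kappa'(x)|,\qquad q(\zeta)=(\zeta_1^2,\dots,\zeta_r^2,\zeta_{r+1},\dots,\zeta_d).$$
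The map $\kappa^{-1}\circ q$ folds a neighbourhood of $0\in\mathbf R^d$ onto a neighbourhood of $x$ in $K$. Let $F$ be the second-order Taylor polynomial of $\kappa^{-1}$ at $0$.

**Proposition 1.** *For every $x\in K$ and $y\in\mathbf R^d$ the limit*
$$h_x(y)=\lim_{t\downarrow0}t^{-1}u\big(F(q(\mathrm ity))\big)$$
*exists. The function $h_x$ is a norm, and it is even in each of $y_1,\dots,y_r$.*

At an interior point, $h_x(y)=\lim t^{-1}u(x+\mathrm ity)$. Define the *local spectrum* and its normalized volume by
$$P_x=\{\lambda\in\mathbf R^d:\lambda\cdot y\le h_x(y)\text{ for all }y\},\qquad\omega(x)=(2\pi)^{-d}\operatorname{vol}P_x.$$

### 2.3. Spaces of entire functions

For $0\le j\le r$, let $\mathcal B_x^j$ be the space of entire functions $G$ that are even in each of $\zeta_1,\dots,\zeta_j$ and satisfy, for some $C$,
$$|G(\zeta)|\le C(1+|\zeta|)^Ce^{h_x(\operatorname{Im}\zeta)},\qquad\|G\|^2=\int_{\mathbf R^d}|G(s)|^2\,|s_1\cdots s_j|\,ds<\infty.$$
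For $i\le j$ substitute $\zeta_i=\sqrt{w_i\cdot w_i}$ with $w_i\in\mathbf C^2$, and note that $|\operatorname{Im}\zeta_i|\le|\operatorname{Im}w_i|$. The Paley–Wiener–Schwartz theorem then identifies $\mathcal B_x^j$ with a subspace of $L_2(\mathbf R^{d+j})$. It consists of the functions that are radial in each $w_i$ and have spectrum in the body obtained by rotating $P_x$ in these $j$ planes.

Consequently, $\mathcal B_x^j$ is a Hilbert space with reproducing kernel
$$B_x^j(s,t)=\frac1{(2\pi)^d}\int_{P_x}\prod_{i\le j}\frac{\pi|\lambda_i|}{2}J_0(\lambda_is_i)J_0(\lambda_it_i)\prod_{i>j}e^{\mathrm i\lambda_i(s_i-t_i)}\,d\lambda,$$
where $J_0$ is the Bessel function. We have $B_x^j(s,s)>0$ and $B^0_x(s,s)=\omega(x)$.

Smooth Fourier transforms supported in the interior of that body give a dense subspace. Each of its elements satisfies, for some $\varepsilon>0$ and every $\nu$,
$$|G(\zeta)|\le C_\nu(1+|\zeta|)^{-\nu}e^{(1-2\varepsilon)h_x(\operatorname{Im}\zeta)}.\tag{3}$$

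### 2.4. A class of density functions

Fix $M>1/\operatorname{vol}K$. Let $\mathbb F=\mathbb F(K,D,M)$ be the set of holomorphic functions $f$ in $D$ such that $\sup_D|f|\le M$ and $f|_K$ is a probability density. We give $\mathbb F$ the topology of uniform convergence on $D$.

## 3. Kernel-type estimators

### 3.1. Construction of the kernel and the estimator

For $N>0$, equip the square integrable holomorphic functions in $D$ with the norm
$$\|g\|_{(N)}^2=\int_K|g|^2\,dx+e^{-2N}\int_D|g|^2\,dV,$$
where $dV$ is Lebesgue measure on $\mathbf C^d$. Let $k_N$ be the reproducing kernel of this space. It is real on $K\times K$ because $D$ is invariant under conjugation. Our estimator is
$$f_n(x)=\frac1n\sum_{i=1}^nk_N(x,X_i),\qquad N=\tfrac12\log n.\tag{4}$$
It does not depend on $p$, $l$ or $M$. We write
$$\sigma(z)=k_N(z,z)^{1/2},\qquad g_x=k_N(\cdot,x)/\sigma(x),$$
so that $\|g_x\|_{(N)}=1$.

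### 3.2. Properties of the scaled kernel

Keep the notation of Section 2.2. An *array at $x$* consists of a sequence $N\to\infty$, an integer $0\le j\le r$, and real vectors $a=a_N\to0$ such that $a_i=0$ for $i\le j$ and $Na_i\to+\infty$ for $j<i\le r$. Put
$$x_N(s)=\kappa^{-1}\big(q(a+s/N)\big),\qquad c_N=\Theta(x)^{-1}N^{-d-j}\prod_{j<i\le r}2a_i.$$
On each ball centred at $0$, the map $x_N$ carries the measure $(1+o(1))c_N|s_1\cdots s_j|\,ds$ to Lebesgue measure.

After renumbering the $\rho_i$, any sequence of points of $K$ indexed by $N\to\infty$ has a subsequence of the form $x_N(s_N)$ with $s_N$ convergent. Statements proved for all arrays therefore hold uniformly on $K$.

**Proposition 2.** *For every array at $x$:*

*(i) $c_Nk_N(x_N(s),x_N(t))\to B_x^j(s,t)$ locally uniformly in $s,t\in\mathbf R^d$.*

*(ii) There are holomorphic maps $z_N$ into $D$, defined on balls that exhaust $\mathbf C^d$, such that $x_N(s)=z_N(s+o(1))$ locally uniformly and $c_N\sigma^2(z_N(\zeta))$ is locally uniformly bounded.*

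Introduce on $K$ the metric
$$\delta(x,y)=|x-y|+\sum_i\Big|\sqrt{\rho_i(x)}-\sqrt{\rho_i(y)}\Big|.$$
Part (i), together with $\|B^j_x(\cdot,t)\|^2=B^j_x(t,t)>0$, shows that uniformly in $x\in K$,
$$\sigma^2(x)\asymp N^d\prod_i\Big(\sqrt{\rho_i(x)}+N^{-1}\Big)^{-1},\tag{5}$$
$$\int_{\{y\in K:\ \delta(x,y)\le R_N/N\}}g_x^2(y)\,dy\to1\quad\text{whenever }R_N\to\infty.\tag{6}$$
Thus almost the whole norm of $g_x$ sits in a small part of $K$ around $x$. For any $w\in C(K)$ it follows that, uniformly in $x$,
$$e^{-N}\|g_x\|_{L_2(D)}\to0,\qquad\|g_x\|_1\to0,\qquad\|(w-w(x))g_x\|_2\to0.\tag{7}$$
It also follows that
$$k_N(x,y)=o(\sigma(x)\sigma(y))\quad\text{when }N\delta(x,y)\to\infty.\tag{8}$$

## 4. Main result

Let $m$ be the largest number of the $\rho_i$ that vanish at one point of $K$, and let $S$ be the set of points where this happens. Then $S$ is a compact manifold of dimension $d-m$, with surface measure $dS$. For a smooth domain, $m=1$ and $S=\partial K$. If $m=d$, then $S$ is the finite set of *vertices* and $dS$ is counting measure.

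With $N=\frac12\log n$, define the rate function by $\psi_p(n)=n^{-1/2}b_N$, where
$$b_N=N^{d/2}\times\begin{cases}1,&1\le p<4,\\(\log N)^{m/4},&p=4,\\N^{m(1/2-2/p)},&4<p<\infty,\text{ or }p=\infty\text{ and }m=d,\\N^{m/2}(\log N)^{1/2},&p=\infty\text{ and }m<d.\end{cases}$$
For $p<\infty$ define a finite measure on $K$ by
$$d\mu_p=\begin{cases}\omega^{p/2}\,dx,&p<4,\\2^{-m}\,\Theta\,\omega^2\,dS,&p=4,\\\Theta^{p/2-1}\Big(\displaystyle\int_{\mathbf R^m}B_x^m(s,s)^{p/2}\,|s_1\cdots s_m|\,ds_1\cdots ds_m\Big)dS,&p>4.\end{cases}$$
Here $B^m_x(s,s)$ depends only on $s_1,\dots,s_m$.

Let $M_p=(\mathbf E|\mathcal N(0,1)|^p)^{1/p}$. The *limiting error* $\eta_p(f)$ is defined as follows.

**(a)** If $p\le4$, or if $p<\infty$ and $m<d$, then
$$\eta_p(f)=M_p\Big(\int f^{p/2}\,d\mu_p\Big)^{1/p}.$$

**(b)** If $p=\infty$ and $m<d$, then
$$\eta_\infty(f)=\Big(2(d-m)\sup_{x\in S}f(x)\,\Theta(x)\,B_x^m(0,0)\Big)^{1/2}.$$

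**(c)** If $4<p\le\infty$ and $m=d$, take independent white noises $W_v$, $v\in S$, and put
$$Z_v(s)=2^{-d}\int_{P_v}\prod_{i=1}^d|\lambda_i|^{1/2}J_0(\lambda_is_i)\,dW_v(\lambda).$$
This field has covariance $B_v^d$. Then $\eta_p(f)$ is the $\ell_p$-norm of the random vector
$$\Big(f(v)^{1/2}\,\Theta(v)^{1/2-1/p}\,\|Z_v\|_{L_p(\mathbf R^d,\,|s_1\cdots s_d|ds)}\Big)_{v\in S}.$$

Let $\mathcal L$ be the class of continuous non-decreasing functions $l:[0,\infty)\to[0,\infty)$ of at most exponential growth.

**Theorem 1.** *Assume (A1) and (A2), and let $f_n$ be the estimator (4). Then for all $1\le p\le\infty$, all $l\in\mathcal L$ and every non-empty relatively open set $\mathcal V\subset\mathbb F$,*
$$\lim_{n\to\infty}\mathcal R_n(\mathcal V)=\lim_{n\to\infty}\sup_{f\in\mathcal V}\mathbf E_f\,l\big(\psi_p^{-1}(n)\|f_n-f\|_p\big)=\sup_{f\in\mathcal V}\mathbf E\,l(\eta_p(f)).$$
*In particular, $\mathcal V=\mathbb F$ gives the global minimax risk, and for every $f_0\in\mathbb F$,*
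$$\lim_{\mathcal V\searrow f_0}\lim_{n\to\infty}\mathcal R_n(\mathcal V)=\mathbf E\,l(\eta_p(f_0)).$$

**Remark 1.** Let $d=1$. Then $u$ is the harmonic measure of $\partial D$ in $D\setminus K$, and $\omega(x)=\pi^{-1}\partial_yu(x+\mathrm i0)$ inside $K$. At an endpoint $v$ we have $u(z)\sim\alpha_v|z-v|^{1/2}$ as $z\to v$ along $\mathbf R\setminus K$. In these terms,
$$\eta_4^4(f)=\frac{3}{2\pi^2}\sum_v\alpha_v^2f^2(v),$$
$$\eta_p^p(f)=\sum_v\alpha_v^{p-2}f^{p/2}(v)\int_0^\infty|Z^{(v)}(s)|^p\,2s\,ds,\qquad4<p<\infty.$$
The $Z^{(v)}$ are independent centred Gaussian processes with covariance $\frac12\int_0^1\lambda J_0(\lambda s)J_0(\lambda t)\,d\lambda$.

If $K=[-1,1]$ and $D$ is the ellipse with foci $\pm1$ and sum of semiaxes $e^\gamma$, then $\omega(x)=1/(\pi\gamma\sqrt{1-x^2})$ and $\alpha_{\pm1}=\sqrt2/\gamma$.

**Remark 2.** The line with the strip $|\operatorname{Im}z|<\gamma$ lies outside our assumptions. There $u=|\operatorname{Im}z|/\gamma$ and $\omega=1/(\pi\gamma)$. Substituting this value in the formula for $p<4$ gives the expression conjectured by Guerre and Tsybakov.

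## 5. Proof of Theorem 1

Write $f_n-f=n^{-1/2}\xi_n+(\mathbf E_ff_n-f)$, where $\xi_n=\sqrt n\,(f_n-\mathbf E_ff_n)$. Both bounds lead to random fields $\xi$ that satisfy, uniformly in $x,y\in K$,
$$\mathbf{Cov}(\xi(x),\xi(y))=f(x)k_N(x,y)+o(\sigma(x)\sigma(y)).\tag{9}$$

**Lemma 1.** *For $p<\infty$, the measures $\mu_{p,N}=b_N^{-p}\sigma^p(x)\,dx$ converge weakly to $\mu_p$.*

**Lemma 2.** *Let $l\in\mathcal L$. The variable $\eta_p(f)$ has all exponential moments, and the following statements hold.*

*(i) If $f^{(n)}\in\mathbb F$ and $f^{(n)}\to f$ uniformly on $K$, then*
$$\limsup\mathbf E_{f^{(n)}}l(\|\xi_n\|_p/b_N)\le\mathbf E\,l(\eta_p(f)).$$

*(ii) Let $\xi=\xi^{(N)}$ be centred Gaussian holomorphic fields in $D$, real on $K$, with $\mathbf E|\xi(z)|^2\le C\sigma^2(z)$. If (9) holds with a continuous $f$, then*
$$\mathbf E\,l(\|\xi\|_p/b_N)\to\mathbf E\,l(\eta_p(f)).$$

The third lemma disposes of the bias.

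**Lemma 3.** *Uniformly in $f\in\mathbb F$, we have $\|\mathbf E_ff_n-f\|_p=o(\psi_p(n))$.*

For $0<\varepsilon<\min(\varepsilon_0,1/3)$ put $D'=\{\varphi<\varepsilon\}$ and $N'=(1-2\varepsilon)N$. The set $D'$ satisfies (A2) and contains $\overline D$.

**Lemma 4.** *Let $f\in\mathcal V$ be positive on $K$, with $\sup_D|f|<M$. There are Gaussian fields $\xi$ that satisfy the conditions of Lemma 2(ii) for $D'$, $N'$ and $f$, and such that for every bounded $l\in\mathcal L$,*
$$\mathcal R_n(\mathcal V)\ge\mathbf E\,l(\|\xi\|_p/b_N)-o(1).$$

**Proof of Theorem 1.** By dominated convergence, $f\mapsto\mathbf E\,l(\eta_p(f))$ is continuous under uniform convergence on $K$.

For the upper bound, take any sequence $f^{(n)}\in\mathcal V$. By Montel's theorem we may assume that it converges uniformly on $K$ to some $f$. Apply Lemma 3 and Lemma 2(i) with the loss $l(\cdot+\varepsilon)$, and let $\varepsilon\to0$. The upper limit of the risk of $f_n$ at $f^{(n)}$ is then at most
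$$\mathbf E\,l(\eta_p(f))=\lim\mathbf E\,l(\eta_p(f^{(n)}))\le\sup_{g\in\mathcal V}\mathbf E\,l(\eta_p(g)).$$

For the lower bound, truncation allows us to take $l$ bounded. Mixing with the uniform density shows that the densities of Lemma 4 are dense in $\mathcal V$. Fix one of them, and mark by a prime the objects defined with $D'$ in place of $D$. Lemmas 4 and 2(ii) give
$$\liminf\mathcal R_n(\mathcal V)\ge\mathbf E\,l(c_\varepsilon\eta_p'(f)),$$
where $c_\varepsilon=\lim b_{N'}/b_N$ tends to $1$ as $\varepsilon\to0$.

The extension of $u$ is at most $1+A_0\varepsilon$ in $D'$. Hence $u'\le u\le(1+A_0\varepsilon)u'$ in $D$, and
$$P_x'\subset P_x\subset(1+A_0\varepsilon)P_x'.$$
In cases (a) and (b) this gives $\eta_p'(f)\to\eta_p(f)$. In case (c), with the same white noises, $Z_v'\to Z_v$ locally uniformly in probability. Fatou's lemma now gives $\liminf\mathcal R_n(\mathcal V)\ge\mathbf E\,l(\eta_p(f))$. ∎

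## 6. Proofs of Lemmas

**Proof of Lemma 1.** Let $p<4$. At interior points $N^{-d}\sigma^2\to\omega$ by Proposition 2. By (5), the integrable function $C\prod\rho_i^{-p/4}$ dominates, and the claim follows.

Let $p\ge4$. Outside a neighbourhood of $S$, at most $m-1$ of the $\rho_i$ are small together, so by (5) the mass there tends to zero. Near $S$, use as coordinates the nearest point $x\in S$ and the values $\rho_1,\dots,\rho_m$. Lebesgue measure becomes $(1+O(|\rho|))\,\Theta^{-1}d\rho\,dS$.

For $p>4$ substitute $\rho_i=s_i^2/N^2$. Proposition 2 with $j=m$ and $a=0$ gives $\sigma^2\sim\Theta N^{d+m}B_x^m(s,s)$. By (5), the density of $\mu_{p,N}$ is dominated by $C\prod(1+|s_i|)^{1-p/2}$, which is integrable. The claim follows.

For $p=4$ substitute $\rho_i=N^{-t_i}$. For $t\in(0,2)^m$, Proposition 2 with $j=0$ gives
$$\sigma^2\sim\Theta N^d\omega\prod_i(2\sqrt{\rho_i})^{-1}.$$
So the density of $\mu_{4,N}$ with respect to $dt\,dS$ tends to $4^{-m}\Theta\omega^2$ on $(0,2)^m$. It is everywhere at most $C\prod\min(1,N^{2-t_i})$. Integration in $t$ gives $\mu_4$. ∎

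**Proof of Lemma 2.** Let $\xi$ be the field in either part, and put $Y=\xi/\sigma$. In part (i),
$$Y(x)=n^{-1/2}\sum_i\big(g_x(X_i)-\mathbf Eg_x(X_i)\big).$$
Here (9) follows from (7), and $\sup_K|g_z|\le\sup_K\sigma\le CN^d=o(\sqrt n/N)$ for all $z\in D$. By Lindeberg's theorem, the values of $Y$ at finitely many points of $K$, which may depend on $n$, are asymptotically normal.

For a random variable $V$ define the norm
$$[V]=\sup_{\nu\ge1}\frac{(\mathbf E|V|^\nu)^{1/\nu}}{\sqrt\nu+\nu/N}.$$
Markov's inequality gives
$$\mathbf P(|V|>t[V])\le Ce^{-ct\min(t,N)}.\tag{10}$$
In both parts $[Y(z)]\le C$ for $z\in D$; in part (i) this is Bernstein's inequality. Proposition 2(ii) and Cauchy's formula then show that, for any array and any $R$,
$$\Big[\sup_{|\zeta|\le R}\big(|\xi\circ z_N|+|\nabla(\xi\circ z_N)|\big)\Big]=O(c_N^{-1/2}).\tag{11}$$

*Case 1: $p<\infty$.* We have $\|\xi\|_p^p/b_N^p=\int|Y|^p\,d\mu_{p,N}$. By Minkowski's inequality, $[\|\xi\|_p/b_N]\le C$. So by (10) the losses are uniformly integrable, and it suffices to prove convergence in law. By (9) and Lemma 1,
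$$\mathbf E\int|Y|^p\,d\mu_{p,N}\to M_p^p\int f^{p/2}\,d\mu_p.$$
By (8) and asymptotic normality, $\mathbf{Cov}(|Y(x)|^p,|Y(y)|^p)\to0$ when $N\delta(x,y)\to\infty$.

By (5), the $\delta$-ball with centre $x$ and radius $R/N$ has volume at most $C_R\sigma^{-2}(x)$, and $\sigma\le C_R\sigma(x)$ on it. Since $cN^d\le\sigma^2\le CN^{d+m}$, its $\mu_{p,N}$-measure is at most
$$C_R\,b_N^{-p}N^{d(p/2-1)+m(p/2-1)_+}.$$
This tends to zero unless $p>4$ and $m=d$. Hence the variance of $\int|Y|^p\,d\mu_{p,N}$ tends to zero in case (a), as required.

If $p>4$ and $m=d$, take at each vertex $v$ the array with $a=0$ and $j=d$. By (8), (9), (11) and Proposition 2, the fields $c_N^{1/2}\xi(x_N(s))$ converge jointly in law, locally uniformly in $s$, to the independent fields $f(v)^{1/2}Z_v(s)$. By (5), the mass of $\mu_{p,N}$ outside the sets $x_N(\{|s|\le R\})$ is small for large $R$ and $N$. Finally, $c_N^{1-p/2}=\Theta(v)^{p/2-1}b_N^p$. This gives the limit (c).

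*Case 2: $p=\infty$.* Cover $K$ by *cells*, the $\delta$-balls of radius $1/N$ centred at a maximal $1/N$-separated set. By (11), uniformly over the cells with their centres $x$,
$$\big[\sup\nolimits_{\rm cell}|\xi|\big]\le C\sigma(x).$$
Likewise, the oscillation of $\xi$ over pairs of points in a cell at distance at most $1/(N\log N)$ has $[\,\cdot\,]$-norm $o(\sigma(x))$.

By (5), at most $CH^mN^{d-m}$ centres satisfy $\sigma^2\ge N^{d+m}/H$. Let $K_H$ be the union of the other cells. Apply (10) to each of them and sum over the dyadic ranges of $\sigma^2$. For $t'=t\sqrt H\ge C$ we get
$$\mathbf P\big(\sup\nolimits_{K_H}|\xi|>tb_N\big)\le CH^me^{-ct'\min(t',N)}.$$
When $m<d$, the factor $N^{d-m}$ has been absorbed by means of the factor $(\log N)^{1/2}$ in $b_N$. For a small constant $H$ we have $K_H=K$, which gives uniform integrability. For large $H$, the bound shows that $K_H$ is negligible.

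If $m=d$, the remaining cells lie within distance $O(1/N)$ of the vertices. The convergence of fields proved in Case 1 gives (c).

If $m<d$, there remain $O(N^{d-m})$ cells, all within distance $O(1/N)$ of $S$. By (10), their largest oscillation is $o(b_N)$ in probability. So we may replace them by a net of $N^{d-m+o(1)}$ points. Since $|J_0|\le1$, the variance of $\xi$ at these points is at most
$$N^{d+m}\Big(\sup_{x\in S}f(x)\Theta(x)B_x^m(0,0)+o(1)\Big).$$
Bernstein's inequality, or the Gaussian tail bound, now gives $\|\xi\|_\infty/b_N\le\eta_\infty(f)+o(1)$ in probability. This proves (i).

For (ii), fix $x\in S$. Choose $N^{d-m-o(1)}$ points of $S$ within $1/\log N$ of $x$, at mutual distances at least $(\log N)/N$. The covariance matrix of $N^{-(d+m)/2}\xi$ at these points is entrywise $o(1)$-close to $f(x)\Theta(x)B_x^m(0,0)$ times the identity. Slepian's inequality gives the matching lower bound.

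In both cases, the exponential moments of $\eta_p(f)$ are finite by Fatou's lemma. ∎

**Proof of Lemma 3.** The reproducing property gives
$$f(x)-\mathbf E_ff_n(x)=e^{-2N}\sigma(x)\int_Df\,\overline{g_x}\,dV.$$
By (7), this is $o(n^{-1/2}\sigma(x))$ uniformly in $x$ and $f$. Also $\|\sigma\|_p=O(b_N)$, by Lemma 1 and (5). ∎

**Proof of Lemma 4.** In this proof $k$ and $\sigma$ refer to $D'$ and $N'$, and $k_x=k(\cdot,x)$.

*Construction of the field.* Consider the real Hilbert space of holomorphic $g\in L_2(D')$ with $g(\bar z)=\overline{g(z)}$. Diagonalize the compact form $\int_Kg^2$ on it. Let $e_i$ be the eigenfunctions with positive eigenvalues $\lambda_i$, normalized in $L_2(K)$. On $K\times K$,
$$k(x,y)=\sum_it_ie_i(x)e_i(y),\qquad t_i=\frac{\lambda_i}{\lambda_i+e^{-2N'}}.$$
Let $V$ be the span of the $e_i$ with $t_i\ge1/2$. Then $\dim V\le2\int_K\sigma^2=O(N^d)$. Every $g\in V$ satisfies $\|g\|_{(N')}^2\le2\|g\|_2^2$, so $|g(z)|\le\sqrt2\,\sigma(z)\|g\|_2$. In particular,
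$$\sup_K|g|\le CN^d\|g\|_2,\qquad\sup_D|g|\le Cn^{1/2-\varepsilon}\|g\|_2.\tag{12}$$

Let $\Pi$ and $\Pi^f$ be the reproducing kernels of $V$ in $L_2(dx)$ and $L_2(dx/f)$. By (6),
$$\|\Pi_x-k_x\|_2^2\le\sum_it_i(1-t_i)e_i^2(x)=\sigma^2(x)-\|k_x\|_2^2=o(\sigma^2(x)).$$
Thus $\Pi(x,y)=k(x,y)+o(\sigma(x)\sigma(y))$, and the last two relations in (7) hold for $\Pi_x/\sigma(x)$. Since $\|\Pi_y^f\|_2\le C\sigma(y)$, we obtain
$$\Pi^f(x,y)=\int_K\Pi_x\Pi_y^f=f(x)\int_K\frac{\Pi_x\Pi_y^f}{f}+o(\sigma(x)\sigma(y))=f(x)k(x,y)+o(\sigma(x)\sigma(y)).$$

Let $\phi_1,\dots,\phi_\nu$ be an orthonormal basis of $\{g\in V:\int_Kg=0\}$ in $L_2(dx/f)$. It is completed to a basis of $V$ by $\phi_0$, the normalized projection of $f$ on $V$. The spaces $V$ increase with $n$, and the closure of their union in $L_2(K)$ contains all polynomials. Hence $\phi_0\to f$ in $L_2(K)$, and $\phi_0(x)=\int_K\Pi_x\phi_0=o(\sigma(x))$ uniformly.

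It follows that the field $\xi=\sum_{i=1}^\nu\gamma_i\phi_i$, with independent standard normal $\gamma_i$, satisfies the conditions of Lemma 2(ii).

*The Bayes bound.* Put $T=n^{\varepsilon/2}$ and $\mathbf s=(\phi_1,\dots,\phi_\nu)/f$, so that $|\mathbf s|\le CN^d$ on $K$. By (12), for large $n$ all the functions
$$f_\theta=f+n^{-1/2}\sum_i\theta_i\phi_i,\qquad|\theta|\le T,$$
belong to $\mathcal V$. Let
$$\Delta=n^{-1/2}\sum_i\mathbf s(X_i),\qquad\hat I=n^{-1}\sum_i\mathbf s(X_i)\mathbf s(X_i)^\top.$$
Uniformly in $|\theta|\le T$,
$$\mathbf E_\theta|\Delta-\theta|^2\le2\nu,\qquad\mathbf E_\theta\|\hat I-I\|\le CN^{3d}Tn^{-1/2}.$$
By Taylor's formula, the log-likelihood ratio of $f_\theta$ to $f$ differs from $\theta\cdot\Delta-|\theta|^2/2$ by at most
$$T^2\|\hat I-I\|+CN^{3d}T^3n^{-1/2},$$
simultaneously for all $|\theta|\le T$. This bound tends to zero in mean, because $\varepsilon<1/3$.

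Give $\theta$ the uniform prior on the ball $|\theta|\le T$. Since $\nu=o(\sqrt T)$, with probability tending to one we have $|\theta|\le T-2\sqrt T$ and $|\Delta-\theta|\le\sqrt T$. On this event $\mathcal N(\Delta,I)$ gives mass $1-o(1)$ to the ball. Hence the total variation distance between the posterior and $\mathcal N(\Delta,I)$ tends to zero in probability.

By Anderson's inequality, $\mathbf E\,l(\|\xi+g\|_p/b_N)\ge\mathbf E\,l(\|\xi\|_p/b_N)$ for every $g\in L_p(K)$. So the Bayes risk of any estimator is at least $\mathbf E\,l(\|\xi\|_p/b_N)-o(1)$. ∎

## 7. Proofs of Propositions

Fix $x\in K$ and keep the notation of Section 2.2. Since $\kappa$ need not be analytic, we enclose it between two polynomial maps.

For small real $a$ put $x_a=\kappa^{-1}(q(a))$. Let $\kappa_a^\pm$ be the Taylor polynomial of degree five of $\kappa$ at $x_a$, with the term
$$\pm C_0\big((z-x_a)\cdot(z-x_a)\big)^3$$
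added to each of its first $r$ components. Choose $C_0$ so that $\kappa_{a,i}^-\le\rho_i\le\kappa_{a,i}^+$ for $i\le r$ on a real neighbourhood of $K$. Both maps are biholomorphic on a fixed complex neighbourhood of $x$. Define
$$\Gamma_a(\zeta)=(\kappa_a^-)^{-1}\big(q(a+\zeta)\big),\qquad U_a=u\circ\Gamma_a,\qquad\mathcal Z_a(z)=\{\zeta:\ q(a+\zeta)=\kappa_a^+(z)\}.$$

The map $\Gamma_a$ sends small real $\zeta$ into $K$. Therefore
$$0\le U_a(\zeta)\le C|\operatorname{Im}\zeta|.\tag{13}$$
The set $\mathcal Z_a(z)$ is defined for all $z\in\mathbf C^d$ and has $2^r$ elements, counted with multiplicity. They are bounded for $z\in D$ and real for $z\in K$. Their imaginary parts differ only in the signs of the first $r$ coordinates.

**Proof of Proposition 1.** We prove a stronger statement: there is a norm $h$ such that
$$U_a(\zeta)=(1+o(1))\,h(\operatorname{Im}\zeta)+O(|\zeta|^3)\qquad\text{as }(a,\zeta)\to0.\tag{14}$$
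Since $F(q(\mathrm ity))-\Gamma_0(\mathrm ity)=O(t^3)$, relations (2) and (14) give $h_x=h$.

*Step 1: comparison of two base points.* Let $T_a$ be the Taylor polynomial of degree five of $\Gamma_a$ at $0$. It is also that of the smooth map $s\mapsto\kappa^{-1}(q(a+s))$. So $T_{a'}-T_a$ has coefficients $O(|a-a'|)$. Put $\alpha=C_1|a-a'|^{1/6}$ and, for $z\in D$,
$$v(z)=\max_{\zeta\in\mathcal Z_a(z)}\Big\{u\big(z+T_{a'}(\zeta)-T_a(\zeta)\big)-\alpha\operatorname{Re}\big(\zeta\cdot\zeta+(z-x_a)\cdot(z-x_a)\big)\Big\}.$$
This function is continuous. Off the zero set of $\prod_{i\le r}\kappa_{a,i}^+$ it is locally a maximum of psh functions. Hence it is psh in $D$. Also $v\le1+o(1)$ as $a,a'\to0$.

If $\zeta\in\mathcal Z_a(z)$ and $R=|\zeta|+|z-x_a|$ is small, then
$$z=\Gamma_a(\zeta)+O(R^6),\qquad z+T_{a'}(\zeta)-T_a(\zeta)=\Gamma_{a'}(\zeta)+O(R^6).\tag{15}$$
Let $z\in K$, so that $\zeta$ is real. The argument of $u$ in the definition of $v$ is always within $C|a-a'|$ of $K$. For small $R$ it is also within $CR^6$ of $\Gamma_{a'}(\zeta)\in K$. By (1), the value of $u$ is at most
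$$C\min(|a-a'|^{1/2},R^3)\le C|a-a'|^{1/6}R^2.$$
So $v\le0$ on $K$ if $C_1$ is large. By the definition of $u$, we conclude that $v\le(1+o(1))u$ in $D$.

Now take a small complex $\zeta$ and put $z=(\kappa_a^+)^{-1}(q(a+\zeta))$. Then (15) holds with $R\le C|\zeta|$, and (2) gives
$$U_{a'}(\zeta)\le(1+o(1))U_a(\zeta)+C|\zeta|^2.$$
By symmetry and (13),
$$U_{a'}(\zeta)-U_a(\zeta)=o(|\zeta|)\qquad\text{as }(a,a',\zeta)\to0.\tag{16}$$

For $\zeta=s+\mathrm iy$, comparison of the Taylor polynomials at $a$ and $a+s$ gives $\Gamma_a(\zeta)=\Gamma_{a+s}(\mathrm iy)+O(|\zeta|^6)$. By (2), (13) and (16),
$$U_a(s+\mathrm iy)=U_0(\mathrm iy)+o(|y|)+O(|\zeta|^3).\tag{17}$$

*Step 2: existence of the limit.* Put $U^t(\zeta)=U_0(t\zeta)/t$. By (17), $U^t(s+\mathrm iy)-U^t(\mathrm iy)\to0$ locally uniformly as $t\downarrow0$.

Take a smooth compactly supported probability density $\chi$, and consider the functions
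$$y\mapsto\int U^t(s+\mathrm iy)\chi(s)\,ds.$$
They are locally uniformly bounded by (13). Since $U^t$ is psh, their second derivative in a direction $e$ is at least $-\int U^t\,\partial_e^2\chi\,ds$. They are therefore locally uniformly semiconvex, and hence equicontinuous.

So every sequence $t\downarrow0$ has a subsequence along which $U^t(\zeta)\to h(\operatorname{Im}\zeta)$ locally uniformly. The limit is psh, so $h$ is convex, and $h(0)=0$.

Fix $y$ and $\varepsilon>0$. On the upper unit half-disc consider
$$w\mapsto U^t(wy)-h(y)\operatorname{Im}w.$$
It vanishes on the diameter. By convexity of $h$, it is at most $\varepsilon$ on the arc for some $t$ in our subsequence. Fact 1 then gives $U^{t'}(\mathrm iy)\le h(y)+2\varepsilon$ for all $t'<t$.

Thus every other subsequential limit is at most $h$, and by symmetry all limits coincide. The limit $h$ is then positively homogeneous, and $U_0(\mathrm iy)=h(y)+o(|y|)$.

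*Step 3: properties of $h$.* The function $h$ is even because $u(\bar z)=u(z)$. It is even in each of $y_1,\dots,y_r$ because $\Gamma_0$ is.

The function $z\mapsto|\operatorname{Im}\zeta|$, where $\zeta\in\mathcal Z_0(z)$, is psh, bounded in $D$ and zero on $K$. So it is at most $Cu$. With (15) and (2), this gives $h(y)\ge c|y|$. Hence $h$ is a norm, and (17) yields (14). ∎

The next proof uses Theorem 4.4.2 of Hörmander (1990).

**Fact 2.** *Let $\Omega\subset\mathbf C^d$ be pseudoconvex, let $\Psi$ be psh in $\Omega$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\Psi}dV<\infty$. Then $\bar\partial w=\alpha$ has a solution with*
$$\int_\Omega|w|^2e^{-\Psi}(1+|z|^2)^{-2}\,dV\le\int_\Omega|\alpha|^2e^{-\Psi}\,dV.$$

**Proof of Proposition 2.** Put $z_N(\zeta)=\Gamma_a(\zeta/N)$. Since
$$\kappa_a^\pm(x_N(s))=q(a+s/N)+O(N^{-6}),\tag{18}$$
we have $x_N(s)=z_N(s+o(1))$.

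*Step 1: compactness.* Let $\|g_N\|_{(N)}\le1$ and $G_N=c_N^{1/2}g_N\circ z_N$. We show that the $G_N$ are locally uniformly bounded, and that their limits lie in the unit ball of $\mathcal B_x^j$.

The $G_N$ are defined for $|\zeta|\le cN$ and are even in the first $j$ variables. A change of variables gives
$$\int_{|s|\le cN}|G_N|^2w_N\,ds\le C,\qquad w_N(s)=\prod_{i\le j}|s_i|\prod_{j<i\le r}\Big|1+\frac{s_i}{Na_i}\Big|.$$
We have $2\log^+|G_N|\le|G_N|^2w_N+\log^+(1/w_N)$. A factor $|1+s_i/(Na_i)|$ is below $1/2$ only if $Na_i\le2|s_i|$. Hence, for real unit balls in this region,
$$\int_{|s-s_0|\le1}\log^+|G_N(s)|\,ds\le C\log(2+|s_0|).\tag{19}$$

Suppose that for some $\varepsilon>0$, and $R=\theta N$ with a small fixed $\theta>0$,
$$\log|G_N(\zeta)|\le h(\operatorname{Im}\zeta)+\varepsilon R,\qquad|\zeta|\le2R.\tag{20}$$
Apply Fact 1 to $w\mapsto\log|G_N(s+we)|-h(e)\operatorname{Im}w$, with $e=y/|y|$. This gives
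$$\log|G_N(s+\mathrm iy)|\le h(y)+2\varepsilon|y|+\int_{|ty|\le R}\frac{\log^+|G_N(s+ty)|}{\pi(1+t^2)}\,dt.$$
Average over $s+\mathrm iy$ in the unit ball centred at $\zeta$, integrating first in $s$. By subharmonicity and (19), for $|\zeta|\le R/2$,
$$\log|G_N(\zeta)|\le h(\operatorname{Im}\zeta)+2\varepsilon(1+|\zeta|)+C\log(2+|\zeta|),\tag{21}$$
with $C$ independent of $\varepsilon$ and $\theta$.

We use this twice. First, $\log|g_N|\le N+C$ on each compact subset of $D$, so (20) holds with some large constant $\varepsilon$. Thus the $G_N$ are locally uniformly bounded, which proves (ii). As the array was arbitrary and $c_N^{-1}\le CN^{2d}$, it also follows that $\sup_K|g_N|\le CN^d$.

Second, put $v_N=N^{-1}\log^+|g_N|$. By (1), $v_N\le o(1)+C\operatorname{dist}(\cdot,K)^{1/2}$ near $K$. So the upper regularization of $\limsup v_N$ is psh, at most $1$, and zero on $K$. It is therefore at most $u$. By Hartogs' lemma, $v_N\le u+o(1)$ locally uniformly in $D$.

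In view of (14), condition (20) now holds for any $\varepsilon>0$, once $\theta$ is small and $N$ is large. Letting $\varepsilon\to0$ in (21), we see that any limit $G$ of the $G_N$ has the growth required in $\mathcal B_x^j$. Fatou's lemma in the coordinates $x_N(s)$ gives $\|G\|\le1$.

*Step 2: test functions.* Let $G\in\mathcal B_x^j$ satisfy (3). We construct holomorphic functions $g_N$ in $D$ such that
$$\limsup\|g_N\|_{(N)}\le\|G\|,\qquad c_N^{1/2}g_N(x_N(s))\to G(s)\text{ locally uniformly}.\tag{22}$$
The function
$$A_N(z)=2^{-j}c_N^{-1/2}\sum_{\zeta\in\mathcal Z_a(z)}G(N\zeta)$$
is symmetric in the square roots that define $\mathcal Z_a(z)$, so it is entire.

Put $\beta=N^{-2/3}$, and let $\beta/2\le|z-x_a|\le3\beta$. Every $\zeta\in\mathcal Z_a(z)$ then has $|\zeta|\ge c\beta$. One of them has $|\zeta|\le C\beta^{1/2}$, because for $i\le r$ the product of the two values of $\zeta_i$ is $O(\beta)$. For this root, (14), (15) and (2) give
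$$u(z)\ge(1-\varepsilon)h(\operatorname{Im}\zeta)-C/N.$$
The value $h(\operatorname{Im}\zeta)$ is the same for all roots. So (3) shows that in this shell
$$|A_N|\,e^{-(1-\varepsilon)Nu}=O(N^{-\infty}),\tag{23}$$
where $O(N^{-\infty})$ means $O(N^{-\nu})$ for every $\nu$.

Take a smooth cutoff $\chi_N$ that equals $1$ for $|z-x_a|\le2\beta$ and $0$ for $|z-x_a|\ge3\beta$, with gradient $O(1/\beta)$. Apply Fact 2 in $D$ with $\Psi=2(1-\varepsilon)Nu$. It gives a solution of $\bar\partial E_N=A_N\bar\partial\chi_N$ with
$$\int_D|E_N|^2e^{-\Psi}\,dV=O(N^{-\infty}).$$
Then $g_N=\chi_NA_N-E_N$ is holomorphic. Since $u\le1$ and $|\chi_NA_N|\le e^{o(N)}$, we have $e^{-2N}\int_D|g_N|^2\,dV\to0$.

By (1), $\Psi$ is bounded on balls of radius $N^{-2}$ centred in $K$. Use the mean value inequality on these balls. Apply it to $E_N$ when the centre is within $\beta$ of $x_a$, and to $g_N$, with the help of (23), otherwise. It shows that on $K$,
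$$g_N=A_N\mathbf 1\{|\cdot-x_a|\le\beta\}+O(N^{-\infty}).$$

On this part of $K$ make the substitution $\kappa_a^+(z)=q(a+s/N)$, with $a_i+s_i/N\ge0$ for $i\le r$. Its Jacobian is $(1+o(1))\,2^jc_Nw_N(s)$. The function $c_N^{1/2}A_N$ equals $G(s)$ plus reflected terms, in which some $s_i$ with $j<i\le r$ are replaced by $-s_i-2Na_i\le-Na_i$.

The weight $w_N$ is invariant under these reflections and is at most $(1+|s|)^r$. By (3) and $Na_i\to\infty$, the reflected terms tend to zero both locally uniformly and in the weighted $L_2$-norm. Dominated convergence for the main term, together with (18), gives (22).

*Step 3: conclusion.* Write $B=B_x^j$, let $t_N\to t$ in $\mathbf R^d$, and apply Step 1 to the functions $g_{x_N(t_N)}$. Any subsequential limit $G$ satisfies $\|G\|\le1$ and
$$G(t)=\lim c_N^{1/2}\sigma(x_N(t_N)).$$
Now $\sigma(z)$ is the maximum of $|g(z)|$ over $\|g\|_{(N)}\le1$. So Step 2 and the density of the functions (3) give $G(t)\ge B(t,t)^{1/2}$.

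Equality must therefore hold in the Cauchy–Schwarz inequality $|G(t)|\le\|G\|\,B(t,t)^{1/2}$. Hence $G=B(\cdot,t)/B(t,t)^{1/2}$, which proves (i). ∎

**Remark 3.** The same proof applies to orthogonal polynomials. Let $V_K$ be Siciak's extremal function, which is continuous under (A1), and take $D=\{V_K<1\}$, so that $u=V_K$. Replace $k_N$ by the reproducing kernel of the polynomials of degree at most $N$ in $L_2(K)$.

In Step 1, the bound $v_N\le u+o(1)$ follows from the Bernstein–Markov and Bernstein–Walsh inequalities. In Step 2, apply Fact 2 in $\mathbf C^d$ with $\Psi=2(1-\varepsilon)NV_K$, which makes $g_N$ a polynomial of degree at most $N$ for large $N$. Thus Proposition 2 also gives the boundary scaling limit of the Christoffel–Darboux kernel on every set that satisfies (A1).
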